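# A POSITIVE DEFINITE FORM WHOSE CONJUGATE IS A POWER OF A RATIONAL FUNCTION IS A POWER OF A QUADRATIC FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Legendre-Fenchel conjugate of a power of a positive definite quadratic form is again such a power. A converse is proved for positive definite forms of every degree in any number of variables, without assuming convexity. If the conjugate agrees on some open set with a product of real powers of functions built from rational operations and square roots, then the form is a power of a quadratic form. The main step shows that these powers are the only positive definite homaloidal polynomials. In particular, a norm on $\mathbf R^n$ is Euclidean whenever a positive power of it and a positive power of its dual are both polynomials. For a product of two positive definite quadratic forms, the subject of a question of Hiriart-Urruty, the conjugate is expressible by radicals if the two matrices have at most two distinct relative eigenvalues. Otherwise it is not even expressible by quadratures.

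**Key words.** Legendre-Fenchel transform, positive definite form, polynomial norm, homaloidal polynomial, Galois group.

**AMS subject classifications.** 90C25, 52A21, 14E05, 14P05, 15A63

## 1. Introduction

The Legendre-Fenchel conjugate of a function $f:\mathbf R^n\to\mathbf R$ is

$$f^*(x)=\sup_{y\in\mathbf R^n}\,\bigl(x^Ty-f(y)\bigr).$$

Its best known example is the quadratic form $q_A(y)=\frac12y^TAy$ of a real symmetric positive definite matrix, written $A\succ0$. In this case $q_A^*=q_{A^{-1}}$.

Hiriart-Urruty [13] asked for the conjugate of the product $q_Aq_B$. For convex products, Zhao [20] expressed it through a root of a polynomial equation, and Xia [19] removed the convexity assumption. Zhao [21] also expressed the conjugate of a convex product $q_{A_1}\cdots q_{A_m}$ through a solution of a system of equations. Lin and Sinnamon [17] gave a readily checked condition for the convexity required there, which is necessary and sufficient for two factors.

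These general formulas are implicit. One would like to know whether some products, or some other forms of higher degree, have a conjugate as explicit as that of $q_A$.

Throughout, $n\ge2$ and $f$ is a *positive definite form*: a real homogeneous polynomial of degree $2m\ge2$ with $f(y)>0$ for $y\ne0$. No other form of degree at least two has a conjugate that is finite on an open set. Maximizing along rays gives

$$f^*(x)=(2m-1)\left(\frac{h(x)}{2m}\right)^{2m/(2m-1)},\qquad h(x)=\max\{x^Ty:f(y)\le1\}.\tag{1.1}$$

The function $h$ is a norm, whether or not $f$ is convex.

To say what a formula is, we work with meromorphic functions on an open ball in $\mathbf R^n$, that is, quotients of complex-valued real analytic functions. Start with the field $\mathbf C(x)$ of rational functions and adjoin finitely many such functions $v$, one at a time. The members of the final field are *expressible*

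- *by square roots* if at each step $v^2$ lies in the preceding field;
- *by radicals* if at each step a positive integer power of $v$ lies in the preceding field;
- *by quadratures* if at each step all entries of $\nabla v$, or all entries of $\nabla v/v$, lie in the preceding field.

The last class allows radicals, real powers, exponentials, logarithms, trigonometric functions and their inverses, and antiderivatives of closed one-forms.

The *polar degree* $\delta(f)$ is the number of solutions $z\in\mathbf C^n$, with $f(z)\ne0$, of

$$\Phi(z):=\frac{\nabla f(z)}{(\deg f)\,f(z)}=x\tag{1.2}$$

for generic $x\in\mathbf C^n$. Here and below, *generic* means outside some proper algebraic subset. By Lemma 2.1, $\delta(f)$ is the degree of $(f^*)^{2m-1}$ as an algebraic function.

The definition of $\delta$ makes sense for complex forms, and those with $\delta=1$ are called *homaloidal*. Etingof, Kazhdan and Polishchuk [11] studied them as the forms whose multiplicative Legendre transform is rational. Dolgachev classified the square-free ones in three variables.

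**PROPOSITION 1.1.** [9] *A square-free complex form in three variables is homaloidal if and only if it defines a smooth conic, three non-concurrent lines, or a smooth conic together with a tangent line.*

Huh [14] extended the classification to hypersurfaces with isolated singularities. Without that restriction there are many more examples. For every $n\ge4$ there are irreducible homaloidal forms of arbitrarily large degree [5]. Even those with a polynomial transform need not come from prehomogeneous vector spaces [16], which answers a question in [11].

Our main result, Theorem 2.5, settles the positive definite case in all degrees and dimensions, with no assumption on the complex singularities. It yields the following characterization, proved in the next section.

**THEOREM 1.2.** *For a positive definite form $f$ of degree $2m$ on $\mathbf R^n$, the following are equivalent.*

(a) *$f=q_A^m$ for some $A\succ0$.*

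(b) *On some open ball, $f^*=g_1^{\alpha_1}\cdots g_l^{\alpha_l}$, where the $\alpha_i$ are real and the $g_i$ are positive functions expressible by square roots.*

(c) *$\delta(f)=1$.*

*Remark.* Earlier methods apply to some cases in which $(f^*)^{2m-1}$ is a polynomial. If $f$ is also irreducible, its Hessian determinant is a constant multiple of a power of $f$, and Deicke's theorem [6] gives (a). For $n\ge3$, Wei [18] shows that a polynomial transform is impossible if $f$ has an irreducible complex factor of degree at least three whose dual variety is a hypersurface. Theorem 1.2 needs none of these hypotheses.

Norms that are roots of polynomials are studied in [1]. Duality takes every non-Euclidean one out of that class.

**COROLLARY 1.3.** *Let $\|\cdot\|$ be a norm on $\mathbf R^n$ with dual norm $\|\cdot\|_*$, and let $\alpha,\beta>0$. If $\|y\|^\alpha$ is a polynomial and $\|x\|_*^\beta$ is a rational function, then the norm is Euclidean.*

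*Proof.* The polynomial $f(y)=\|y\|^\alpha$ is a positive definite form, and $h=\|\cdot\|_*$. By (1.1), condition (b) holds. ∎

For products of quadratic forms more can be said. In particular, we determine exactly when the conjugate in Hiriart-Urruty's question has a closed form.

**THEOREM 1.4.** (i) *Let $A_1,\dots,A_m\succ0$. If $l$ of these matrices are pairwise non-proportional, then $\delta(q_{A_1}\cdots q_{A_m})\ge2l-1$.*

(ii) *Let $f=q_A^\mu q_B^\nu$, where $A,B\succ0$ and $\mu,\nu$ are positive integers. Let $r$ be the number of distinct eigenvalues of $A^{-1/2}BA^{-1/2}$. Then $\delta(f)=2r-1$. If $r\le2$, then $f^*$ is expressible by radicals near each point of a dense open set. If $r\ge3$, there is no open ball on which $f^*$ is expressible by quadratures.*

The reduction to one polynomial equation in (ii) goes back to [19, 20]. The generic count $2n-1$ also occurs as the maximum likelihood degree of the Behrens-Fisher problem [4].

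The proof of Theorem 2.5 uses the moments of the set $\{f\le1\}$. When $\delta(f)=1$, they satisfy a first-order differential equation of bounded complexity. Since they are also polynomials, this forces $h^2$ to be quadratic. The link between birational gradients and first-order equations for integral transforms appears in [11, Section 2], where it is used in the opposite direction. Boman [3] used the polynomiality of moments to recognize ellipsoids in a problem on the Radon transform.

## 2. Main Results

The first lemma relates the polar degree to the conjugate. Being semialgebraic, $h$ is real analytic on a dense open set.

**LEMMA 2.1.** *For a positive definite form $f$, the number $\delta(f)$ is odd. On any ball where $h$ is analytic, $z=\nabla\log h$ satisfies (1.2), and*

$$\mathbf C(z)=\mathbf C(x,h^{2m})$$

*is an extension of $\mathbf C(x)$ of degree $\delta(f)$.*

*Proof.* Let $x\ne0$ be real and let $y$ attain the maximum in (1.1). Then $z=y/h(x)$ minimizes $f$ on the hyperplane $x^Tz=1$, and $f(z)=h(x)^{-2m}$. The Lagrange condition and Euler's identity give $\Phi(z)=x$. Thus $\Phi$ is dominant, and $\delta(f)$ is the degree of the corresponding extension of function fields.

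Where $h$ is differentiable we have $y=\nabla h(x)$, so $z=\nabla\log h$. The functions $z_1,\dots,z_n$ generate a field containing $x_1,\dots,x_n$, so they are algebraically independent. Hence $[\mathbf C(z):\mathbf C(x)]=\delta(f)$. The field $\mathbf C(z)$ contains $h^{2m}=1/f(z)$. Conversely, algebraic extensions of $\mathbf C(x)$ are closed under differentiation, so $\mathbf C(x,h^{2m})$ contains the entries of $z$.

Since $y^T\nabla f(y)>0$ for $y\ne0$, the map $y\mapsto\nabla f(y)/|\nabla f(y)|$ of the unit sphere is homotopic to the identity. Each regular value therefore has an odd number of preimages. By Sard's theorem, we may choose a generic real $x$ for which $x/|x|$ is a regular value. As $\Phi$ is homogeneous of degree $-1$, these preimages correspond bijectively to the real solutions of (1.2). The other solutions occur in conjugate pairs, so $\delta(f)$ is odd. ∎

We need two published results, in which $\chi$ denotes the Euler characteristic. The first is due to Dimca and Papadima [8, Theorem 1]. The second combines Deligne's comparison theorem [7, II.6] with the vanishing theorem in [10, Section 1].

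**PROPOSITION 2.2.** (i) *Let $X\subset\mathbf{CP}^{n-1}$ be the zero set of a non-constant form $f$. For a generic hyperplane $H$,*

$$\delta(f)=(-1)^{n-1}\chi\bigl(\mathbf{CP}^{n-1}\setminus(X\cup H)\bigr).$$

*In particular, $\delta(f)$ depends only on $X$.*

(ii) *Let $D$ be a simple normal crossing divisor in a smooth complex projective variety of dimension $N$, and suppose its complement $W$ is affine. Let $\omega$ be a closed one-form, regular on $W$ and with logarithmic poles along $D$, whose residue on each component of $D$ is not an integer. Then the complex of regular algebraic forms on $W$, with differential $\eta\mapsto d\eta+\omega\wedge\eta$, has cohomology only in degree $N$. Its dimension there is $(-1)^N\chi(W)$.*

Let $K=\{y\in\mathbf R^n:f(y)\le1\}$ and define

$$M_k(x)=\int_K(x^Ty)^{2k}\,dy,\qquad k=1,2,\dots.$$

Each $M_k$ is a positive definite form of degree $2k$. The compact symmetric set $K$ is the closure of its interior, so

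$$\lim_{k\to\infty}M_k(x)^{1/k}=h(x)^2.\tag{2.1}$$

**LEMMA 2.3.** *Suppose $f$ is positive definite and $\delta(f)=1$. There are real polynomials $a(k,\xi)\not\equiv0$ and $b(k,\xi)$ such that*

$$a(k,\xi)\,\frac{\partial}{\partial\xi_1}M_k(\xi,1)=b(k,\xi)\,M_k(\xi,1)$$

*for all sufficiently large integers $k$ and all $\xi\in\mathbf R^{n-1}$.*

*Proof.* For $\xi,u\in\mathbf R^{n-1}$, put

$$p(\xi,u)=f(u,1-\xi^Tu),\qquad I(s,\xi)=\int_{\mathbf R^{n-1}}p(\xi,u)^{-s}\,du.$$

Positive definiteness gives $p\ge c(1+|u|)^{2m}$ with $c>0$, locally uniformly in $\xi$. So for large $s$ the integral converges and may be differentiated under the integral sign. The substitution $y=t(u,1-\xi^Tu)$ has Jacobian of absolute value $|t|^{n-1}$, and it gives

$$M_k(\xi,1)=\frac{2}{2k+n}\,I\!\left(\frac{2k+n}{2m},\xi\right).\tag{2.2}$$

It is therefore enough to find an equation of the stated kind for $I$.

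First fix an irrational $s$ and a generic $\xi$. Let $\ell(y)=(\xi,1)^Ty$, let $H=\{\ell=0\}$, and let $X$ be the complex projective zero set of $f$. Then

$$W=\mathbf{CP}^{n-1}\setminus(X\cup H)=\{u\in\mathbf C^{n-1}:p(\xi,u)\ne0\}$$

is affine, and $p$ is the restriction to $W$ of the rational function $f/\ell^{2m}$.

Take a resolution $\pi:Y\to\mathbf{CP}^{n-1}$, independent of $\xi$, which is an isomorphism off $X$ and for which $\pi^{-1}(X)$ is a simple normal crossing divisor. By Bertini's theorem, $\pi^*H$ is smooth and transverse to all strata of that divisor. Thus $D=\pi^{-1}(X\cup H)$ also has simple normal crossings.

The form $\omega=-s\,dp/p$ has residue $2ms$ along $\pi^*H$. Along each component of $\pi^{-1}(X)$, its residue is a positive integer multiple of $-s$. None of these numbers is an integer. By Proposition 2.2, the top cohomology has dimension $\delta(f)=1$. Explicitly, the space $\mathbf C[u,1/p]$ is one-dimensional modulo the functions

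$$\sum_{i=1}^{n-1}\left(\frac{\partial v_i}{\partial u_i}-\frac{sv_i}{p}\frac{\partial p}{\partial u_i}\right),\qquad v_i\in\mathbf C[u,1/p].$$

Any two elements of this quotient are dependent. Hence there are constants $(a,b)\ne(0,0)$ and functions $v_i=w_i/p^N$, with $w_i$ polynomial in $u$, such that

$$-\frac{as}{p}\frac{\partial p}{\partial\xi_1}-b=\sum_{i=1}^{n-1}\left(\frac{\partial v_i}{\partial u_i}-\frac{sv_i}{p}\frac{\partial p}{\partial u_i}\right).\tag{2.3}$$

Next we make this identity polynomial in the parameters. The field $F\subset\mathbf R$ generated by the coefficients of $f$ is countable. We may therefore choose the numbers $s,\xi_1,\dots,\xi_{n-1}$ above to be algebraically independent over $F$.

Fix $N$ and a bound on the degrees of the $w_i$ for which (2.3) holds. After clearing denominators, (2.3) is a finite homogeneous linear system for $a$, $b$ and the coefficients of the $w_i$. Its matrix has entries in $F[s,\xi]$. It has a complex solution with $(a,b)\ne(0,0)$, so it has such a solution over $F(s,\xi)$, and hence over $F[s,\xi]$. By algebraic independence, (2.3) now holds with $s$ and $\xi$ as indeterminates and with real polynomials $a,b,w_i$.

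Multiplying by $p^{-s}$ gives

$$a\,\frac{\partial p^{-s}}{\partial\xi_1}-b\,p^{-s}=\sum_{i=1}^{n-1}\frac{\partial}{\partial u_i}\bigl(w_ip^{-s-N}\bigr).$$

For all real $s$ beyond a bound independent of $\xi$, the functions $w_ip^{-s-N}$ and their first derivatives in $u$ are integrable. The right side then integrates to zero, and we obtain $a\,\partial I/\partial\xi_1=bI$. Since $I>0$, the identity $a\equiv0$ would force $b\equiv0$. Thus $a\not\equiv0$, and (2.2) completes the proof. ∎

The next lemma shows that such an equation leaves very few possibilities for the limit (2.1).

**LEMMA 2.4.** *For each large integer $k$, let $P_k$ be a real polynomial of degree at most $2k$ that is positive on $\mathbf R$. Suppose that*

$$a(k,t)P_k'(t)=b(k,t)P_k(t),$$

*where $a\not\equiv0$ and $b$ are fixed polynomials in two variables. If $P_k^{1/k}$ converges pointwise on $\mathbf R$ to a positive continuous function $\varphi$, then $\varphi$ is a polynomial of degree at most two.*

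*Proof.* The field of Puiseux series in $1/k$ that converge for large $k$ is algebraically closed. Expand $b/a$ in partial fractions over this field:

$$\frac{b(k,t)}{a(k,t)}=\sum_{i=1}^N\frac{\rho_i(k)}{t-\tau_i(k)}+R(k,t).$$

Here the series $\tau_i$ are distinct, and $R$ collects the polynomial part and the terms with poles of higher order. For large real $k$, all the series converge, the numbers $\tau_i(k)$ are distinct, and $a(k,\cdot)\not\equiv0$.

For large integers $k$, the left side is $P_k'/P_k$. By uniqueness of partial fractions, $R(k,\cdot)=0$, the $\rho_i(k)$ are non-negative integers, and

$$P_k(t)=c_k\prod_{i=1}^N(t-\tau_i(k))^{\rho_i(k)},\qquad\sum_{i=1}^N\rho_i(k)\le2k.$$

This bound shows that the series $\rho_i$ contains no power of $k$ with exponent greater than one. Hence $\rho_i''(k)\to0$. The second differences $\rho_i(k+2)-2\rho_i(k+1)+\rho_i(k)$ are integers tending to zero, so they eventually vanish. Consequently, for large integers $k$,

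$$\rho_i(k)=\alpha_ik+\beta_i,\qquad\alpha_i,\beta_i\in\mathbf Z,\quad\alpha_i\ge0,\quad\sum_{i=1}^N\alpha_i\le2.$$

Each $\tau_i(k)$ has a limit $\sigma_i\in\mathbf C\cup\{\infty\}$. For real $t$ and $t_0$ different from all the $\sigma_i$,

$$\frac{\varphi(t)}{\varphi(t_0)}=\lim_{k\to\infty}\prod_{i=1}^N\left|\frac{t-\tau_i(k)}{t_0-\tau_i(k)}\right|^{\alpha_i+\beta_i/k}=\prod_{\sigma_i\ne\infty}\left|\frac{t-\sigma_i}{t_0-\sigma_i}\right|^{\alpha_i}.\tag{2.4}$$

If every $\alpha_i$ is zero, then $\varphi$ is constant. Otherwise, suppose $\alpha_1>0$. Since $P_k$ is real and has no real zeros, $\overline{\tau_1(k)}$ is a second zero of multiplicity $\alpha_1k+\beta_1$. For large $k$, it must correspond to another index with $\alpha_i>0$. After renumbering, we therefore have $\alpha_1=\alpha_2=1$ and $\tau_2(k)=\overline{\tau_1(k)}$, and all other $\alpha_i$ vanish. By (2.4) and continuity, $\varphi$ is constant or is a multiple of $(t-\sigma_1)(t-\overline{\sigma_1})$. ∎

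We can now prove the main result.

**THEOREM 2.5.** *If $f$ is a positive definite form of degree $2m$ and $\delta(f)=1$, then $f=q_A^m$ for some $A\succ0$.*

*Proof.* Take $a$ and $b$ from Lemma 2.3. For a dense set of $(\xi_2,\dots,\xi_{n-1})$, the polynomial $a(k,t,\xi_2,\dots,\xi_{n-1})$ is not identically zero in $(k,t)$. (When $n=2$ there is nothing to choose.) For these values, Lemma 2.4 and (2.1) show that

$$t\mapsto h(t,\xi_2,\dots,\xi_{n-1},1)^2$$

is a polynomial of degree at most two. Such polynomials are closed under pointwise limits, so $h(te_1+e_n)^2$ is one as well.

The hypotheses are unchanged by an invertible real linear change of variables. It follows that $h(tv+w)^2$ is a polynomial in $t$ of degree at most two for all linearly independent $v,w\in\mathbf R^n$. Its constant term is $h(w)^2$, and its coefficient of $t^2$ is $\lim_{t\to\infty}h(v+w/t)^2=h(v)^2$. Adding its values at $t=\pm1$ gives

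$$h(w+v)^2+h(w-v)^2=2h(v)^2+2h(w)^2.$$

Thus the norm $h$ satisfies the parallelogram law and is Euclidean.

Since $h$ is the support function of the convex hull of $K$, that hull is an ellipsoid $\{q_A\le1\}$. Each boundary point of the ellipsoid is an extreme point, so it belongs to $K$. It is not interior to $K$, so $f$ takes the value $1$ there. By homogeneity, $f=q_A^m$. ∎

*Proof of Theorem 1.2.* If (a) holds, then $h(x)^2=2x^TA^{-1}x$, and (1.1) gives (b).

Suppose (b) holds, and shrink the ball so that $h$ is analytic on it. All the $g_i$ lie in one field $E$ obtained from $\mathbf C(x)$ by successive quadratic extensions. This field is closed under differentiation, so it contains the entries of

$$\nabla\log h=\frac{2m-1}{2m}\sum_{i=1}^l\alpha_i\frac{\nabla g_i}{g_i}.$$

By Lemma 2.1, the odd number $\delta(f)$ divides $[E:\mathbf C(x)]$, which is a power of two. This gives (c). Theorem 2.5 shows that (c) implies (a). ∎

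We turn to products. The next lemma shows that each new quadratic factor raises the polar degree.

**LEMMA 2.6.** *Let $g$ be a positive definite form and let $A\succ0$. If $q_A$ does not divide $g$, then $\delta(gq_A)\ge\delta(g)+2$.*

*Proof.* Write $q=q_A$ and $G=\nabla^2\log g$. For $z\in\mathbf C^n$ with $g(z)\ne0$, and $\tau\in\mathbf C$, define

$$\Psi(z,\tau)=\left(\frac{\nabla g(z)}{g(z)}+\tau Az,\ \tau q(z)\right).$$

Its Jacobian determinant is

$$J(z,\tau)=\det\begin{pmatrix}G+\tau A&Az\\ \tau z^TA&q(z)\end{pmatrix}.$$

For a positive integer $N$, the solutions of $\Psi=(x,1/N)$ correspond bijectively to those of $\nabla\log(g^Nq)=Nx$. By Proposition 2.2(i), there are $\delta(g^Nq)=\delta(gq)$ of them for generic $x$.

For generic $x$, the equation $\Psi=(x,0)$ has $\delta(g)$ solutions with $\tau=0$, and $J=q\det G$ is non-zero at each. To find one more, choose $z_0$ with $q(z_0)=0\ne g(z_0)$. This is possible because $q$ is square-free and does not divide $g$. Euler's identity gives $z_0^TG(z_0)z_0=-\deg g$. As $\tau\to\infty$,

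$$z_0^TA(G+\tau A)^{-1}Az_0=\frac{z_0^TAz_0}{\tau}-\frac{z_0^TGz_0}{\tau^2}+O(\tau^{-3})=\frac{\deg g}{\tau^2}+O(\tau^{-3}).$$

The determinant $J(z_0,\tau)$ is this quantity multiplied by $-\tau\det(G+\tau A)$, so it is non-zero for large $\tau$. By the inverse function theorem, for all $x$ in some non-empty open subset of $\mathbf C^n$, the equation $\Psi=(x,0)$ has a solution with $\tau\ne0$ and $J\ne0$.

Choose $x$ in this set satisfying all of the countably many genericity conditions above. Then $(x,0)$ has at least $\delta(g)+1$ preimages at which $J\ne0$. For large $N$, the point $(x,1/N)$ has at least as many preimages. Hence $\delta(gq)>\delta(g)$, and both numbers are odd by Lemma 2.1. ∎

The last lemma concerns the equation that governs two factors. We use the uniform position theorem [2, Chapter III, Section 1]: for an irreducible non-degenerate curve of degree $N$ in a complex projective space of dimension at least two, the monodromy group of a generic hyperplane section is the symmetric group $S_N$. This monodromy group equals the corresponding Galois group [12].

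**LEMMA 2.7.** *Let $r\ge2$, let $\lambda_1,\dots,\lambda_r$ be distinct positive numbers, and let $\mu,\nu>0$. For indeterminates $c_1,\dots,c_r$, set*

$$P(T)=\sum_{j=1}^rc_jp_j(T),\qquad p_j(T)=(\mu\lambda_j-\nu T)\prod_{i\ne j}(T+\lambda_i)^2.$$

*Then $P$ is irreducible of degree $2r-1$ over $\mathbf C(c)$. If $r\ge3$, its Galois group over that field is $S_{2r-1}$.*

*Proof.* We have $p_j(-\lambda_j)\ne0$, and the numbers $\mu\lambda_j/\nu$ are distinct. So the $p_j$ have no common zero. Being linear in $c$ with coprime coefficients, $P$ is irreducible in $\mathbf C[c,T]$, and hence over $\mathbf C(c)$.

Let $r\ge3$, and let $C$ be the image of $\gamma=[p_1:\dots:p_r]:\mathbf{CP}^1\to\mathbf{CP}^{r-1}$. The point $\gamma(-\lambda_j)$ is the $j$th coordinate point, so $C$ is non-degenerate. If $e$ is the degree of $\gamma$ onto $C$, then $e\deg C=2r-1$. In particular, $e$ is odd.

The only preimage of $[1:0:\dots:0]$ is $-\lambda_1$. Indeed, $\gamma(\infty)=[1:\dots:1]$, and any other finite preimage would have to equal both $\mu\lambda_2/\nu$ and $\mu\lambda_3/\nu$. The induced map to the normalization of $C$ is therefore totally ramified at $-\lambda_1$. So $e$ divides the order of vanishing of $p_2/p_1$ there, which is two.

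Thus $e=1$. The roots of $P$ correspond to the points of a generic hyperplane section of $C$, and the uniform position theorem applies. ∎

*Proof of Theorem 1.4.* By Proposition 2.2(i), repeated factors do not affect $\delta$. Since $\delta(q_A)=1$, part (i) follows from Lemma 2.6 by induction.

In (ii) the case $r=1$ is clear, so let $r\ge2$. After a linear change of variables, $A=I$ and $B$ is diagonal, with distinct eigenvalues $\lambda_1,\dots,\lambda_r$. Let $c_j$ be the sum of the squares of those coordinates of $x$ that belong to $\lambda_j$. The $c_j$ are algebraically independent. The field $\mathbf C(x)$ is obtained from $\mathbf C(c)$ by adjoining $n-r$ independent transcendentals and then $r$ square roots.

On a ball where $h$ is analytic, put

$$z=\nabla\log h,\qquad\theta=\frac{\mu\,z^TBz}{\nu\,z^Tz}>0.$$

Equation (1.2) shows that $x$ is a multiple of $(\theta I+B)z$ and that $x^Tz=1$. Therefore

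$$z=\frac{(\theta I+B)^{-1}x}{x^T(\theta I+B)^{-1}x},$$

and $\mathbf C(z)=\mathbf C(x,\theta)$. Substituting this expression in $z^T(\mu B-\nu\theta I)z=0$ gives $P(\theta)=0$.

An irreducible polynomial of odd degree stays irreducible under purely transcendental and quadratic extensions. So $P$ is irreducible over $\mathbf C(x)$, and Lemma 2.1 gives $\delta(f)=2r-1$. If $r=2$, Cardano's formula expresses $\theta$ by radicals, locally on a dense open set. The same is then true of $z$, of $h=f(z)^{-1/(2m)}$, and of $f^*$.

Now let $r\ge3$, and suppose $f^*$ is expressible by quadratures on a ball, which we shrink so that $h$ is analytic. We use a classical argument; see [15]. Every field in the defining tower is closed under differentiation, so the last one contains the entries of $z$, and hence $\theta$.

Consider a step $E\subset E(v)$ in which $v\ne0$ is algebraic over $E$, with minimal equation $v^N+a_1v^{N-1}+\dots+a_N=0$. Differentiate this equation and use its minimality. If the entries of $\nabla v$ lie in $E$, we find that $Nv+a_1$ is constant, so $v\in E$. If the entries of $\nabla v/v$ lie in $E$, we find that $v^N/a_N$ is constant, so $v^N\in E$. Thus every step, starting from $\mathbf C(c)$, is purely transcendental or cyclic.

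A purely transcendental step does not change the Galois group of $P$. A cyclic step replaces it by a normal subgroup with cyclic quotient. Since $2r-1\ge5$, the alternating group on the roots is its own commutator subgroup. By Lemma 2.7 and induction, it is contained in the Galois group at every stage. So $P$ is irreducible over the last field, although it has the root $\theta$ there. This is a contradiction. ∎

*Remark.* For $n=2$, Proposition 2.2(i) shows that a product with exactly $l$ non-proportional factors has $\delta=2l-1$. So the bound in Theorem 1.4(i) is attained. It is natural to ask whether every square-free positive definite form satisfies $\delta(f)\ge\deg f-1$. For general forms we have proved only that $\delta(f)\ge3$ unless $f$ is a power of a quadratic form.

*Example.* Definiteness cannot be weakened to semidefiniteness in Theorem 2.5, since $(y_1^2+y_2^2)(y_3^2+y_4^2)$ is homaloidal. Nor can square roots be replaced by arbitrary radicals in Theorem 1.2. The form

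$$y_1^4+y_2^4=(y_1^2+\sqrt2\,y_1y_2+y_2^2)(y_1^2-\sqrt2\,y_1y_2+y_2^2)$$

has conjugate $3\cdot4^{-4/3}(|x_1|^{4/3}+|x_2|^{4/3})$. Its two factors have relative condition number $17+12\sqrt2$, the convexity threshold of [17].

For the Kantorovich function $(y^TAy)(y^TA^{-1}y)$, Theorem 1.4 shows that the conjugate is expressible by quadratures on some ball exactly when $A$ has at most two distinct eigenvalues. With $A=\operatorname{diag}(1,2,3)$, this function is convex by [17, Corollary 1.3], and its conjugate is not expressible by quadratures on any ball.

## REFERENCES

[1] A. A. Ahmadi, E. de Klerk, and G. Hall, *Polynomial norms*, SIAM J. Optim., 29 (2019), pp. 399-422.

[2] E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris, *Geometry of Algebraic Curves, Vol. I*, Springer-Verlag, New York, 1985.

[3] J. Boman, *A hypersurface containing the support of a Radon transform must be an ellipsoid. I: The symmetric case*, J. Geom. Anal., 31 (2021), pp. 2726-2741.

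[4] M.-L. G. Buot, S. Hoşten, and D. St. P. Richards, *Counting and locating the solutions of polynomial systems of maximum likelihood equations, II: The Behrens-Fisher problem*, Statist. Sinica, 17 (2007), pp. 1343-1354.

[5] C. Ciliberto, F. Russo, and A. Simis, *Homaloidal hypersurfaces and hypersurfaces with vanishing Hessian*, Adv. Math., 218 (2008), pp. 1759-1805.

[6] A. Deicke, *Über die Finsler-Räume mit $A_i=0$*, Arch. Math., 4 (1953), pp. 45-51.

[7] P. Deligne, *Équations différentielles à points singuliers réguliers*, Lecture Notes in Math. 163, Springer-Verlag, Berlin, 1970.

[8] A. Dimca and S. Papadima, *Hypersurface complements, Milnor fibers and higher homotopy groups of arrangements*, Ann. of Math., 158 (2003), pp. 473-507.

[9] I. V. Dolgachev, *Polar Cremona transformations*, Michigan Math. J., 48 (2000), pp. 191-202.

[10] H. Esnault and E. Viehweg, *Logarithmic de Rham complexes and vanishing theorems*, Invent. Math., 86 (1986), pp. 161-194.

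[11] P. Etingof, D. Kazhdan, and A. Polishchuk, *When is the Fourier transform of an elementary function elementary?*, Selecta Math. (N.S.), 8 (2002), pp. 27-66.

[12] J. Harris, *Galois groups of enumerative problems*, Duke Math. J., 46 (1979), pp. 685-724.

[13] J.-B. Hiriart-Urruty, *Potpourri of conjectures and open questions in nonlinear analysis and optimization*, SIAM Rev., 49 (2007), pp. 255-273.

[14] J. Huh, *Milnor numbers of projective hypersurfaces with isolated singularities*, Duke Math. J., 163 (2014), pp. 1525-1548.

[15] A. Khovanskii, *Topological Galois Theory*, Springer, Heidelberg, 2014.

[16] T. Kogiso and F. Sato, *Clifford quartic forms and local functional equations of non-prehomogeneous type*, J. Math. Sci. Univ. Tokyo, 23 (2016), pp. 791-866.

[17] M. Lin and G. Sinnamon, *A condition for convexity of a product of positive definite quadratic forms*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 457-462.

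[18] D. Wei, *Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity*, preprint, arXiv:2609.31592, 2026.

[19] Y. Xia, *A note on Legendre-Fenchel conjugate of the product of two positive-definite quadratic forms*, J. Oper. Res. Soc. China, 1 (2013), pp. 333-338.

[20] Y. B. Zhao, *The Legendre-Fenchel conjugate of the product of two positive definite quadratic forms*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 1792-1811.

[21] Y. B. Zhao, *Convexity conditions and the Legendre-Fenchel transform for the product of finitely many positive definite quadratic forms*, Appl. Math. Optim., 62 (2010), pp. 411-434.
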